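# Online Control with Multiple Sensors: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faw and Maguluri showed that a stable linear system with $S$ sensors can be controlled with regret $\mathcal O(\operatorname{poly}\log(S)\sqrt n)$ against the best single-sensor controller in hindsight. Their theorem covers sub-Gaussian noise with quadratic costs on the hidden state, and adversarial noise with convex costs on a state estimate. We give one short proof of both cases, for the same algorithm and the same benchmarks. The proof runs a second, fictitious copy of the algorithm's update on the gradient error caused by filtering. The regret is then bounded by a regularization term and the total movement of the two copies. No estimates of the Kalman gains, covering arguments, or concentration inequalities for dependent sums are needed. The detectability assumption of the original theorem turns out to be unnecessary.

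## 1 Introduction

A discrete-time linear dynamical system has a state $x_t$, driven by controls $u_t$ and disturbances $w_t$:
$$x_{t+1}=Ax_t+Bu_t+w_t.$$
In the classical linear quadratic Gaussian problem, the controller sees noisy linear measurements of the state and knows its costs in advance. It acts optimally by applying linear feedback to the Kalman estimate [Kal60]. In online control, the costs arrive one at a time, and performance is measured by regret against the best policy of a given class.

Faw and Maguluri [FM26] studied online control when measurements come from $S$ sensors and the benchmark uses only one of them. Treating all measurements as a single observation gives regret polynomial in $S$. They obtained polylogarithmic dependence using follow-the-regularized-leader (FTRL) with a group-norm regularizer.

The difficult case is the one where costs depend on the hidden state. The algorithm evaluates these costs at the Kalman estimate, and the resulting error must be controlled uniformly over the benchmark. The proof in [FM26], the only one we know, first bounds the Kalman gains and their products independently of $S$. It then expands the error into monomials in the noise, splits the sums into independent subsequences, and applies Orlicz-norm and net arguments. We show that all of these steps can be avoided.

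### 1.1 Our Results

**The two regret bounds.** We prove both parts of the main theorem of [FM26] (their Theorems 4.1 and 4.1', combined in their Theorem H.10).

**Theorem 1.1** (Informal statement of Theorems 4.1 and 4.1' and Corollary 4.2). *For a stable system with $S$ sensors, group-norm FTRL has regret $\mathcal O(\operatorname{poly}\log(S+1)\cdot\operatorname{poly}(\dim)\cdot\sqrt n)$ against single-sensor linear dynamical controllers, and against their convex relaxation. This holds in expectation for sub-Gaussian noise and quadratic state costs. It holds deterministically for bounded noise and convex sub-quadratic costs of a stable state estimate.*

**The proof.** Three observations replace the analysis of the filter and the concentration argument.

1. The Kalman estimate is an orthogonal projection, so its error is no larger in $L^2$ than the uncontrolled state. We need only a moment of order $2+\mathcal O(1/\log S)$, which follows by interpolation (Lemma 4.4).
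2. The gradient error is a centered product of the filter error and past observations. Its conditional mean decays geometrically as soon as one factor forgets the past. The observations do, because $A$ is stable (Lemma 4.5).
3. Such an error is almost uncorrelated with any slowly moving, predictable sequence. The learner's iterates are such a sequence. The best policy in hindsight can be replaced by another one, namely FTRL run on the gradient error.

**Two by-products.** First, we do not assume that the filter is dynamically detectable [FM26, Assumption 4].

Second, Lemmas H.3 and H.9 of [FM26] apply the orthogonality principle to quantities involving the learner's iterates, which are nonlinear in the observations. This is valid for Gaussian noise, but for general sub-Gaussian noise the principle covers only affine functions. Our proof uses it only for affine functions.

### 1.2 Related Works

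The problem, the algorithm and the theorem are due to [FM26]. We also keep their observation that the true and estimated quadratic losses differ by an affine function of the policy. Disturbance response control comes from [SSH20], following [ABHKS19]. Charging the effect of past decisions to the movement of the iterates is standard [AHM15], and weighted norms that remove the dependence on history length appear in [KDK23]. Xu [Xu26] gives a general reduction from control to learning with switching costs when the state is observed. The FTRL facts we use are classical [KV05; KST12], and we reprove them in Appendix A.

The fictitious copy is the auxiliary, or "ghost", iterate technique of Nemirovski, Juditsky, Lan and Shapiro [NJLS09]. See [RS17] for the general connection between regret bounds and martingale inequalities. That slowly moving iterates decorrelate from mixing noise underlies [DAJJ12; AD13] and the recent work [FJL26]. Auxiliary online learners have also been used to prove generalization bounds for mixing data [CMS24; ACN24]. The decay in Lemma 4.5 is a mixingale condition in the sense of [McL75]. Our contribution is to show that the Kalman gradient error satisfies this condition by orthogonality and stability of $A$ alone, and to derive the theorem from it.

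## 2 Problem Setting

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.

**System model.** For $t=0,\dots,n$, with $n\ge1$, and sensors $s=1,\dots,S$,
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(s)}=C^{(s)}x_t+v_t^{(s)}.$$
The matrices are known. Stacking the sensors gives $y_t=Cx_t+v_t$. For a stacked vector, let $|y|_\infty=\max_s|y^{(s)}|$. Let $\dim=d_x+d_u+\max_s d_{y^s}$, the sum of the state dimension, the control dimension and the largest sensor dimension.

**Assumption 1** (Stability). We have $|B|\le R_B$, $|C^{(s)}|\le R_C$ and $|A^i|\le R_A\rho_A^i$ for all $s$ and all $i\ge0$, where $\rho_A<1$.

**Control objective.** In round $t$ the learner sees $y_t$, plays $u_t$, and is then told a convex function $c_t$. The sequence $(c_t)$ is fixed in advance. The learner pays $c_t(z_t,u_t)$. In the stochastic regime $z_t$ is the hidden state $x_t$, and in the adversarial regime it is a prescribed estimate $\hat x_t$. The regret against a class $\Pi$ is
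$$\mathrm{Regret}_\Pi=\sum_{t=0}^n c_t(z_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=0}^n c_t(z_t^\pi,u_t^\pi),$$
where $\pi$ is run on the same noise. In expected regret, the infimum is inside the expectation.

**Comparator policy class.** A single-sensor linear dynamical controller (LDC) picks a sensor $s$ and plays
$$h_0=0,\qquad h_{t+1}=A_\pi h_t+B_\pi y_t^{(s)},\qquad u_t=C_\pi h_t+D_\pi y_t^{(s)}.$$
The class $\Pi_{\mathsf{sLDC}}(R,\rho)$ consists of those whose closed-loop Markov parameters $K_j$, written out in Appendix B, satisfy $|K_j|\le R\rho^j$ for all $j\ge0$.

## 3 Online Multi-Sensor Control Algorithm

We recall Algorithm 1 of [FM26], with rounds indexed from $0$.

**Phase 1: Control execution.** A superscript $\mathsf{nat}$ denotes the value a quantity would take if all controls were zero. By linearity, the learner can compute
$$y_t^{\mathsf{nat}}=y_t-\sum_{i=1}^tCA^{i-1}Bu_{t-i}.$$
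We set $y_t^{\mathsf{nat}}=0$ for $t<0$.

**Definition 3.1** (Disturbance response controllers). Fix $R_M>0$, $\rho_M\in(0,1)$ and $H\ge1$. A tuple of matrices $M=(M_j^{(s)})_{s\le S,\,0\le j\le H}$ defines the controls
$$u_t(M)=\sum_{s=1}^S\sum_{j=0}^HM_j^{(s)}y_{t-j}^{\mathsf{nat},(s)}.$$
The class $\mathcal M$ consists of the tuples with $\sum_s|M_j^{(s)}|\le R_M\rho_M^j$ for every $j$.

The learner starts from any fixed $M(0)\in\mathcal M$ and plays $u_t=u_t(M(t))$.

**Phase 2: Cost estimation.** In the adversarial regime, $\hat x_t=X\hat x_{t-1}+Yy_t$ with $\hat x_{-1}=0$ and given matrices $X,Y$. In the stochastic regime, $\hat x_t$ is the Kalman estimate,
$$\hat x_0^-=\mathbb Ex_0,\qquad \hat x_t=\hat x_t^-+\tilde L_t(y_t-C\hat x_t^-),\qquad \hat x_{t+1}^-=A\hat x_t+Bu_t,$$
with deterministic gains $\tilde L_t$. We use only the defining property of these gains, which does not require Gaussian noise [Kal60; AM05, Chapter 5]:

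> **(P)** Each coordinate of $\hat x_t^{\mathsf{nat}}$ is the orthogonal projection in $L^2$ of the same coordinate of $x_t^{\mathsf{nat}}$ onto the affine functions of $y_0^{\mathsf{nat}},\dots,y_t^{\mathsf{nat}}$.

Let $z_t(M)$ and $\hat x_t(M)$ be the values obtained by using $M$ in every round. Both are affine in $M$. The true and estimated losses are
$$\ell_t(M)=c_t(z_t(M),u_t(M)),\qquad \hat\ell_t(M)=c_t(\hat x_t(M),u_t(M)).$$
The learner computes a subgradient $g_t$ of $\hat\ell_t$ at $M(t)$.

**Phase 3: Control policy update.** Let
$$p=2\max\{1,\ln S\},\qquad \frac1p+\frac1q=1,\qquad\text{so that } S^{2/p}\le\mathrm e.$$
Let $m_s$ be the vector of all entries of $(\rho_M^{-j/2}M_j^{(s)})_{j=0}^H$, and define
$$\|M\|=\sum_s|m_s|,\qquad \Psi(M)=\frac{\mathrm ep}{2\eta}\Big(\sum_s|m_s|^q\Big)^{2/q},$$
where $\eta>0$ is the step size. Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|$. The update is
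$$M(t+1)=\arg\min_{M\in\mathcal M}\ \Psi(M)+\sum_{i=0}^t\langle g_i,M\rangle.\tag{1}$$

**Lemma 3.2** (FTRL; proved in Appendix A). *Let $D=\sqrt{d_u}\,R_M/(1-\sqrt{\rho_M})$. Then $\|M\|\le D$ on $\mathcal M$. For any linear functionals $g_0,\dots,g_n$ and any $M(0),M\in\mathcal M$, the update (1) satisfies*
$$\|M(t+1)-M(t)\|\le\eta\|g_t\|_*+D\,\mathbf 1\{t=0\},$$
$$\sum_{t=0}^n\langle g_t,M(t)-M\rangle\le\frac{\mathrm epD^2}{2\eta}+\sum_{t=0}^n\|g_t\|_*\,\|M(t+1)-M(t)\|.$$

## 4 Main Results and Proof

The symbol $\lesssim$ hides a factor polynomial in $\dim$, in the constants $R_\bullet,L,\sigma,\kappa$ of the relevant regime, and in the inverse gaps $1/(1-\rho_\bullet)$. This factor has no other dependence on $S,n,H$ or $\eta$.

**Regime 1: IID noise and quadratic costs.**

**Assumption 2.** The vectors $x_0,w_0,v_0,w_1,v_1,\dots$ are independent. The sequences $(w_t)$ and $(v_t)$ are each IID and centered, and $\operatorname{Cov}(v_t)=\operatorname{diag}(V_1,\dots,V_S)\succ0$. Each $\omega\in\{x_0,w_t,v_t^{(s)}\}$ is sub-Gaussian: $\|\langle a,\omega\rangle\|_{L^r}\le\sigma\sqrt r\,|a|$ for all $a$ and all $r\ge2$. The costs are $c_t(x,u)=x^\top Q_tx+u^\top R_tu$, with $Q_t,R_t$ positive semidefinite of norm at most $L$.

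We let $\kappa\ge1$ be a constant such that
$$\|\langle a,\omega\rangle\|_{L^4}\le\kappa\|\langle a,\omega\rangle\|_{L^2}\quad\text{for all }a\text{ and all }\omega\in\{x_0-\mathbb Ex_0,\ w_t,\ v_t^{(s)}\}.$$
This is not an extra hypothesis. One may take an absolute constant times the largest sub-Gaussian norm of these vectors after whitening each on the range of its covariance. The constants in [FM26] also involve these quantities, through the sub-Gaussian norms of $V_s^{-1/2}v_t^{(s)}$ and the least positive eigenvalues of $\operatorname{Cov}(x_0)$ and $\operatorname{Cov}(w_t)$ (their Lemmas B.13 and H.8). Different sensors' noises need only be uncorrelated.

**Theorem 4.1.** *Under Assumptions 1 and 2, for every $H\ge1$ and $\eta>0$,*
$$\mathbb E[\mathrm{Regret}_{\mathcal M}]\lesssim p/\eta+\eta np^2.$$
*In particular, $\eta=\Theta(1/\sqrt n)$ gives $\mathcal O(\log^2(S+1)\operatorname{poly}(\dim)\sqrt n)$. The choice $\eta=1/\sqrt{pn}$ lowers the power of the logarithm to $3/2$.*

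**Regime 2: Adversarial noise and convex costs.**

**Assumption 2'.** The noise is any sequence with $|x_0|,|w_t|,|v_t|_\infty\le\sigma$. The estimator satisfies $|X^i|\le R_X\rho_X^i$ with $\rho_X<1$, and $|Yy|\le R_Y|y|_\infty$ for all $y$. The costs are convex, and for all state-control pairs $\zeta,\zeta'$,
$$|c_t(\zeta)-c_t(\zeta')|\le L(1+|\zeta|+|\zeta'|)\,|\zeta-\zeta'|.\tag{2}$$

Assumption 3' of [FM26] bounds the left side of (2) by $L\max\{R|\zeta-\zeta'|,|\zeta-\zeta'|^2\}$, which implies (2) with constant $L\max\{R,1\}$. The quadratic costs of Regime 1 also satisfy (2).

**Theorem 4.1'.** *Under Assumptions 1 and 2', for every $H\ge1$ and $\eta>0$,*
$$\mathrm{Regret}_{\mathcal M}\lesssim p/\eta+\eta n.$$
*In particular, $\eta=\Theta(1/\sqrt n)$ gives $\mathcal O(\log(S+1)\operatorname{poly}(\dim)\sqrt n)$. The choice $\eta=\sqrt{p/n}$ lowers the power of the logarithm to $1/2$.*

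**Corollary 4.2** (Proved in Appendix B). *If $H\ge\ln n/\ln(1/\rho_M)$, both theorems hold with $\Pi_{\mathsf{sLDC}}(R_M,\rho_M)$ in place of $\mathcal M$.*

### 4.1 State and gradient bounds

In both regimes, for any controls,
$$z_t=z_t^{\mathsf{nat}}+\sum_{i=1}^tG_iu_{t-i}.$$
Here $G_i=A^{i-1}B$ in Regime 1 and $G_i=\sum_{a=0}^{i-1}X^aYCA^{i-1-a}B$ in Regime 2. Thus $z_t(M)=z_t^{\mathsf{nat}}+\Delta_t(M)$, where
$$\Delta_t(M)=\sum_{i=1}^tG_iu_{t-i}(M)$$
is linear in $M$ and linear in the sequence $y^{\mathsf{nat}}$.

Let $e_t=z_t-\hat x_t$. In Regime 2 it is zero. In Regime 1 it does not depend on the controls, since $Bu_t$ cancels when the filter recursion is subtracted from the state recursion. Expanding the quadratic cost gives
$$\ell_t(M)-\hat\ell_t(M)=\langle\xi_t,M\rangle+(\text{a term free of }M),\qquad \langle\xi_t,M\rangle:=2e_t^\top Q_t\Delta_t(M).\tag{3}$$
We call $\xi_t$ the *gradient error*. In Regime 2, $\ell_t=\hat\ell_t$ and we set $\xi_t=0$.

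Put $\gamma=\max\{1/8,\rho_A,\rho_X,\sqrt{\rho_M}\}^{1/3}<1$, omitting $\rho_X$ in Regime 1. Define the envelope
$$\Gamma_t=1+\sum_{k=0}^t\gamma^{t-k}\big(|x_k^{\mathsf{nat}}|+|y_k^{\mathsf{nat}}|_\infty\big).$$
It satisfies $\gamma^i\Gamma_{t-i}\le\Gamma_t$. Our assumptions give $|G_i|\lesssim i\gamma^{3i}\lesssim\gamma^{2i}$ and $|z_t^{\mathsf{nat}}|\lesssim\Gamma_t$.

**Lemma 4.3** (Pathwise bounds). *For every tuple $M$,*
$$|u_t(M)|+|\Delta_t(M)|\lesssim\|M\|\sum_{\tau=0}^t\gamma^{2(t-\tau)}|y_\tau^{\mathsf{nat}}|_\infty\le\|M\|\,\Gamma_t.\tag{4}$$
*The first inequality holds with any sequence in place of $y^{\mathsf{nat}}$. Moreover, $|z_t|$, $|z_t(M)|$ and $|u_t(M)|$ are $\lesssim\Gamma_t$ for $M\in\mathcal M$, and*
$$\|g_t\|_*+\|\xi_t\|_*\lesssim\Gamma_t(\Gamma_t+|e_t|).\tag{5}$$

*Proof.* By definition of the norm, $\sum_s|M_j^{(s)}|\le\rho_M^{j/2}\|M\|$. Hence $|u_t(M)|\le\|M\|\sum_j\gamma^{3j}|y^{\mathsf{nat}}_{t-j}|_\infty$. In the resulting bound on $|\Delta_t(M)|$, the coefficient of $\|M\|\,|y^{\mathsf{nat}}_{t-l}|_\infty$ is
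$$\sum_{i=1}^l|G_i|\gamma^{3(l-i)}\lesssim l^2\gamma^{3l}\lesssim\gamma^{2l}.$$
This proves (4). The bounds on $z_t(M)$ and $u_t(M)$ follow from $\|M\|\le D$. Also $|z_t|\lesssim\Gamma_t+\sum_i\gamma^{2i}\Gamma_{t-i}\lesssim\Gamma_t$.

By (2), subgradients of $c_t$ at $(z_t(M)-e_t,u_t(M))$ have norm $\lesssim\Gamma_t+|e_t|$ for $M\in\mathcal M$. The chain rule and (4) give the bound on $g_t$. The bound on $\xi_t$ follows from (3) and (4). $\square$

### 4.2 The error due to the unobserved state

This subsection concerns Regime 1. The $L^r$ norm of a random vector is that of its Euclidean norm, and the $L^r$ norm of a random functional is that of its dual norm.

**Lemma 4.4** (Moments). *For all $t$, $\|\Gamma_t\|_{L^{2p}}\lesssim\sqrt p$ and $\|e_t\|_{L^{2q}}\lesssim1$.*

*Proof.* By stability and Minkowski's inequality, $x_t^{\mathsf{nat}}$ and each $y_t^{\mathsf{nat},(s)}$ have $L^r$ norm $\lesssim\sqrt r$ for all $r\ge2$. In $L^{2p}$, a maximum over the sensors costs a factor of at most $S^{1/(2p)}\le\mathrm e$. This proves the first claim.

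Let $U$ be a coordinate of $e_t$. By (P), it is centered and $\|U\|_{L^2}\le\|x_t^{\mathsf{nat}}\|_{L^2}\lesssim1$. It is a sum of independent centered terms $U_i$, each linear in one of $x_0-\mathbb Ex_0$, $w_k$ or $v_k$.

Each term satisfies $\|U_i\|_{L^4}\le\kappa\sqrt S\,\|U_i\|_{L^2}$. For a term in $v_k$, this follows by splitting it into its $S$ uncorrelated sensor components and applying Minkowski and Cauchy–Schwarz. Therefore
$$\mathbb EU^4=\sum_i\mathbb EU_i^4+3\sum_{i\ne j}\mathbb EU_i^2\,\mathbb EU_j^2\le3\kappa^4S^2(\mathbb EU^2)^2.$$
Since $\frac1{2q}=\frac{1-2/p}{2}+\frac{2/p}{4}$, Hölder's inequality gives
$$\|U\|_{L^{2q}}\le\|U\|_{L^2}^{1-2/p}\|U\|_{L^4}^{2/p}\le(2\kappa\sqrt S)^{2/p}\|U\|_{L^2}\le2\kappa\sqrt{\mathrm e}\,\|U\|_{L^2}\lesssim1.$$
Summing over the coordinates finishes the proof. $\square$

Let $\mathcal F_k$ be generated by $x_0,w_0,\dots,w_{k-1},v_0,\dots,v_k$, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

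**Lemma 4.5** (The gradient error forgets). *For $0\le k<t$, $\ \|\mathbb E_k\xi_t\|_{L^2}\lesssim\sqrt p\,\gamma^{t-k}$.*

*Proof.* Define the functional $Z$ by $\langle Z,M\rangle=2(\mathbb E_ke_t)^\top Q_t\,\mathbb E_k\Delta_t(M)$.

For fixed $M$, both $e_t$ and $\Delta_t(M)$ are affine in the independent noise vectors. Their deviations from their conditional means are therefore centered and jointly independent of $\mathcal F_k$. Expanding the product in (3) shows that $\mathbb E_k\xi_t-Z$ is deterministic. Since $\Delta_t(M)$ is linear in $y^{\mathsf{nat}}_0,\dots,y^{\mathsf{nat}}_t$, property (P) gives $\mathbb E\xi_t=0$. Consequently
$$\mathbb E_k\xi_t=Z-\mathbb EZ.$$

Next, $\mathbb E_ky_\tau^{\mathsf{nat}}$ equals $y_\tau^{\mathsf{nat}}$ for $\tau\le k$ and $CA^{\tau-k}x_k^{\mathsf{nat}}$ for $\tau>k$. Applying (4) to this sequence gives
$$|\mathbb E_k\Delta_t(M)|\lesssim\|M\|\,(1+t-k)\gamma^{2(t-k)}\Gamma_k\lesssim\|M\|\,\gamma^{t-k}\Gamma_k.$$
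Thus $\|Z\|_*\lesssim\gamma^{t-k}\Gamma_k|\mathbb E_ke_t|$. By Hölder's inequality, conditional Jensen and Lemma 4.4,
$$\|\mathbb E_k\xi_t\|_{L^2}\le2\|Z\|_{L^2}\lesssim\gamma^{t-k}\|\Gamma_k\|_{L^{2p}}\|e_t\|_{L^{2q}}\lesssim\sqrt p\,\gamma^{t-k}.\qquad\square$$

### 4.3 Proof of Theorems 4.1 and 4.1'

Set $\beta=p$ in Regime 1 and $\beta=1$ in Regime 2. In Regime 2 we fix the noise sequence, so that expectations are trivial and $\Gamma_t\lesssim1$. By (5), together with Hölder's inequality and Lemma 4.4 in Regime 1,
$$\|\Gamma_t^2\|_{L^2}+\|g_t\|_{L^2}+\|\xi_t\|_{L^2}\lesssim\beta.\tag{6}$$

Let $N(t)$ be the iterates of (1) with $\xi_t$ in place of $g_t$, started from $N(0)=M(0)$. They are used only in the analysis. Both $M(k+1)$ and $N(k+1)$ are $\mathcal F_k$-measurable. Define the movement
$$\delta_k=\|M(k+1)-M(k)\|+\|N(k+1)-N(k)\|.$$
By Lemma 3.2 and (6),
$$\mathcal P:=\sum_{k=0}^n\|\delta_k\|_{L^2}\lesssim1+\eta n\beta.\tag{7}$$

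Convexity of $\hat\ell_t$ and (3) give $\ell_t(M(t))-\ell_t(M)\le\langle g_t+\xi_t,M(t)-M\rangle$. Adding and subtracting $N(t)$, we obtain $\mathrm{Regret}_{\mathcal M}\le\mathrm R_{\rm ol}+\mathrm R_{\rm mem}+\mathrm R_{\rm res}$, where
$$\begin{aligned}
\mathrm R_{\rm ol}&=\max_{M\in\mathcal M}\sum_{t=0}^n\big(\langle g_t,M(t)-M\rangle+\langle\xi_t,N(t)-M\rangle\big),\\
\mathrm R_{\rm mem}&=\sum_{t=0}^n\big(c_t(z_t,u_t)-\ell_t(M(t))\big),\\
\mathrm R_{\rm res}&=\sum_{t=0}^n\langle\xi_t,M(t)-N(t)\rangle.
\end{aligned}$$

**Bounding the online learning error.** Apply Lemma 3.2 to each copy. By Cauchy–Schwarz and (6),
$$\mathbb E\,\mathrm R_{\rm ol}\le\frac{\mathrm epD^2}{\eta}+\sum_t\mathbb E\big[(\|g_t\|_*+\|\xi_t\|_*)\,\delta_t\big]\lesssim\frac p\eta+\beta\mathcal P.$$

**Bounding the memory error.** We have $z_t-z_t(M(t))=\sum_{i=1}^tG_i\,u_{t-i}\big(M(t-i)-M(t)\big)$. By (4) and $\gamma^i\Gamma_{t-i}\le\Gamma_t$,
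$$|z_t-z_t(M(t))|\lesssim\sum_{i=1}^t\gamma^{2i}\Gamma_{t-i}\sum_{k=t-i}^{t-1}\delta_k\lesssim\Gamma_t\sum_{k<t}\gamma^{t-k}\delta_k.$$
The two costs being compared have the same control argument. So (2), Lemma 4.3 and (6) give
$$\mathbb E\,\mathrm R_{\rm mem}\lesssim\sum_t\sum_{k<t}\gamma^{t-k}\,\mathbb E[\Gamma_t^2\delta_k]\lesssim\beta\mathcal P.$$

**Bounding the residual error.** This term vanishes in Regime 2. In Regime 1, write $M(t)-N(t)=\sum_{k<t}J_k$, where
$$J_k=\big(M(k+1)-M(k)\big)-\big(N(k+1)-N(k)\big).$$
The increment $J_k$ is $\mathcal F_k$-measurable and $\|J_k\|\le\delta_k$. By Cauchy–Schwarz and Lemma 4.5,
$$\mathbb E\,\mathrm R_{\rm res}=\sum_t\sum_{k<t}\mathbb E\langle\mathbb E_k\xi_t,J_k\rangle\lesssim\sqrt p\sum_t\sum_{k<t}\gamma^{t-k}\|\delta_k\|_{L^2}\lesssim\beta\mathcal P.$$

Adding the three bounds and using (7),
$$\mathbb E[\mathrm{Regret}_{\mathcal M}]\lesssim\frac p\eta+\beta+\eta n\beta^2\lesssim\frac p\eta+\eta n\beta^2,$$
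where the last step uses $2\beta\le1/\eta+\eta\beta^2$. This proves both theorems. $\square$

## Conclusion and Future Work

The multi-sensor regret bounds of [FM26] follow from the stability of $A$, the projection property of the Kalman filter, and the slow movement of FTRL. We have not determined the optimal power of $\log S$ in the stochastic regime. It would also be interesting to extend the argument to unknown systems, where a learned filter satisfies (P) only approximately.

## A Convex Optimization Background

The arguments in both appendices are standard and are included for completeness.

*Proof of Lemma 3.2.* For $M\in\mathcal M$,
$$\|M\|\le\sum_j\rho_M^{-j/2}\sum_s\|M_j^{(s)}\|_F\le\sqrt{d_u}\,R_M\sum_j\rho_M^{j/2}\le D.$$
Since the $\ell_q$ norm is at most the $\ell_1$ norm, $0\le\Psi\le\mathrm epD^2/(2\eta)$ on $\mathcal M$.

*Strong convexity.* For $\varepsilon>0$, put $r_s=(|m_s|^2+\varepsilon)^{1/2}$, $T=\sum_sr_s^q$ and $f=\frac12T^{2/q}$. Differentiate twice in a direction $(b_s)$. As $1<q\le2$, we have $(r_s^q)''\ge q(q-1)r_s^{q-2}|b_s|^2$, and so
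$$f''\ge\frac1qT^{2/q-1}T''\ge(q-1)\,T^{2/q-1}\sum_sr_s^{q-2}|b_s|^2.$$
Hölder's inequality gives $\sum_sr_s^{2-q}\le S^{2/p}T^{2/q-1}\le\mathrm e\,T^{2/q-1}$. Using $q-1\ge1/p$ and Cauchy–Schwarz,
$$f''\ge\frac1{\mathrm ep}\Big(\sum_sr_s^{2-q}\Big)\Big(\sum_sr_s^{q-2}|b_s|^2\Big)\ge\frac1{\mathrm ep}\Big(\sum_s|b_s|\Big)^2.$$
Strong convexity is preserved under pointwise limits. Letting $\varepsilon\to0$ shows that $\Psi$ is $1/\eta$-strongly convex with respect to $\|\cdot\|$.

*Movement.* Let $F_t=\Psi+\sum_{i<t}\langle g_i,\cdot\rangle$, with minimizer $\bar M_t$ over $\mathcal M$. Then $\bar M_0=0$, and $\bar M_t=M(t)$ for $t\ge1$. By strong convexity, each of $F_t(\bar M_{t+1})-F_t(\bar M_t)$ and $F_{t+1}(\bar M_t)-F_{t+1}(\bar M_{t+1})$ is at least $\|\bar M_{t+1}-\bar M_t\|^2/(2\eta)$. Their sum is $\langle g_t,\bar M_t-\bar M_{t+1}\rangle$. Hence $\|\bar M_{t+1}-\bar M_t\|\le\eta\|g_t\|_*$. At $t=0$, add $\|M(0)-\bar M_0\|\le D$.

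*Regret.* We have
$$\min_{\mathcal M}F_{t+1}=F_t(M(t+1))+\langle g_t,M(t+1)\rangle\ge\min_{\mathcal M}F_t+\langle g_t,M(t+1)\rangle.$$
Telescoping from $\min_{\mathcal M}F_0=0$ gives $\sum_t\langle g_t,M(t+1)\rangle\le F_{n+1}(M)$. Equivalently, $\sum_t\langle g_t,M(t+1)-M\rangle\le\Psi(M)$. Adding $\sum_t\langle g_t,M(t)-M(t+1)\rangle$ to both sides proves the claim. $\square$

## B Expressivity of Disturbance Response Controllers

For an LDC $\pi$ on sensor $s$, define
$$A_{\rm cl}=\begin{bmatrix}A+BD_\pi C^{(s)}&BC_\pi\\B_\pi C^{(s)}&A_\pi\end{bmatrix},\qquad B_{\rm cl}=\begin{bmatrix}BD_\pi\\B_\pi\end{bmatrix},\qquad C_{\rm cl}=\begin{bmatrix}D_\pi C^{(s)}&C_\pi\end{bmatrix}.$$
Its closed-loop Markov parameters are $K_0=D_\pi$ and $K_j=C_{\rm cl}A_{\rm cl}^{j-1}B_{\rm cl}$ for $j\ge1$. The following truncation argument is from [SSH20].

*Proof of Corollary 4.2.* Let $\pi\in\Pi_{\mathsf{sLDC}}(R_M,\rho_M)$. The vector $\chi_t=(x_t^\pi-x_t^{\mathsf{nat}},h_t)$ satisfies
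$$\chi_0=0,\qquad\chi_{t+1}=A_{\rm cl}\chi_t+B_{\rm cl}\,y_t^{\mathsf{nat},(s)},\qquad u_t^\pi=C_{\rm cl}\chi_t+D_\pi y_t^{\mathsf{nat},(s)}.$$
Hence $u_t^\pi=\sum_{j=0}^tK_j\,y_{t-j}^{\mathsf{nat},(s)}$. Through time $n$, the policy $\pi$ is therefore a disturbance response controller $M^\pi$ with history length $\max\{n,H\}$.

Setting the coefficients with $j>H$ to zero gives $M\in\mathcal M$ with $\|M^\pi-M\|\le D\rho_M^{H/2}\le D/\sqrt n$. The constants in Lemma 4.3 do not depend on the history length. So (2) and (4) give
$$|\ell_t(M)-c_t(z_t^\pi,u_t^\pi)|\lesssim\Gamma_t^2/\sqrt n,$$
uniformly in $\pi$. By (6), changing the benchmark adds $\lesssim\beta\sqrt n$ to the expected regret. This term is absorbed because $2\beta\sqrt n\le1/\eta+\eta n\beta^2$. $\square$
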